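\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}
\usepackage[margin=2.4cm]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\be}{{\boldsymbol{e}}}
\newcommand{\bff}{{\boldsymbol{f}}}
\newcommand{\bg}{{\boldsymbol{g}}}
\newcommand{\bh}{{\boldsymbol{h}}}
\newcommand{\bk}{{\boldsymbol{k}}}
\newcommand{\br}{{\boldsymbol{r}}}
\newcommand{\bu}{{\boldsymbol{u}}}
\newcommand{\bv}{{\boldsymbol{v}}}
\newcommand{\bI}{{\boldsymbol{I}}}
\newcommand{\bJ}{{\boldsymbol{J}}}
\newcommand{\bM}{{\boldsymbol{M}}}
\newcommand{\bN}{{\boldsymbol{N}}}
\newcommand{\bQ}{{\boldsymbol{Q}}}
\newcommand{\bU}{{\boldsymbol{U}}}
\newcommand{\bV}{{\boldsymbol{V}}}
\newcommand{\bW}{{\boldsymbol{W}}}
\newcommand{\bZ}{{\boldsymbol{Z}}}
\newcommand{\bxi}{{\boldsymbol{\xi}}}
\newcommand{\bDelta}{{\boldsymbol{\Delta}}}
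\newcommand{\btheta}{{\boldsymbol{\theta}}}
\newcommand{\bzero}{{\boldsymbol{0}}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\ta}{\widetilde{a}}
\newcommand{\tb}{\widetilde{b}}
\newcommand{\ha}{\widehat{a}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\stoch}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\distr}{\stackrel{{\mathcal D}}{\longrightarrow}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
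\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Cor}[Lem]{Corollary.}
\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Limit experiments and a global approximation} \\[2mm]
{\bfseries\Large for a Heston model without the Feller condition}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine the limit experiments for the four drift parameters of a continuously observed Heston model. The Feller condition is not assumed, and the centre of localization may move with the time horizon, so the transitions through the Feller boundary and through criticality are covered. We obtain necessary and sufficient conditions for local asymptotic quadraticity, mixed normality and normality under arbitrary scaling matrices, and we correct an earlier description of the supercritical limit. For subcritical and critical models we also prove a global result. In Le Cam's distance, the whole path is asymptotically equivalent to three real statistics together with a planar Wiener process with unknown drift, stopped on a line. As an application, we construct an asymptotically uniformly most powerful test for the strict Feller condition.
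\end{abstract}

\section{Introduction}

The model of Heston \cite{Hes} describes a log-price $X$ and its variance factor $Y$ by
\begin{equation}\label{SDE}
 \begin{cases}
  \dd Y_t=(a-bY_t)\,\dd t+\sigma_1\sqrt{Y_t}\,\dd W_t,\\
  \dd X_t=(\alpha-\beta Y_t)\,\dd t
   +\sigma_2\sqrt{Y_t}\bigl(\varrho\,\dd W_t+\sqrt{1-\varrho^2}\,\dd B_t\bigr),
 \end{cases}\qquad t\geq0.
\end{equation}
Here $W$ and $B$ are independent standard Wiener processes. The constants $\sigma_1,\sigma_2>0$, $\varrho\in(-1,1)$ and the initial values $y_0>0$, $x_0\in\RR$ are known. The parameter $\btheta=(a,\alpha,b,\beta)$ ranges over $\Theta:=(0,\infty)\times\RR^3$, and the path is observed on $[0,T]$. The model is called subcritical, critical or supercritical according as $b>0$, $b=0$ or $b<0$. The Cox--Ingersoll--Ross (CIR) process $Y$ almost surely avoids zero if and only if the Feller condition $a\geq\sigma_1^2/2$ holds.

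For the process $Y$ alone, Overbeck \cite{Ove} found local asymptotic normality (LAN), mixed normality (LAMN) and quadraticity (LAQ) in various submodels. Benke and Pap \cite{BenPap} treated \eqref{SDE} at a fixed parameter. For $a>\sigma_1^2/2$ they proved LAN if $b>0$, LAQ if $b=0$, and LAMN for a submodel if $b<0$. Maximum likelihood estimators were studied by Ben Alaya and Kebaier \cite{BenKeb1,BenKeb2} and by Barczy and Pap \cite{BarPap}. In \cite{BenKeb1,BenKeb2} a Brownian passage time appears in the limit when $a=\sigma_1^2/2$. Alfonsi, Kebaier and Rey \cite{AKR} extended those results to Wishart processes and added local asymptotic properties. They work at fixed parameters, and the analogue of $a$ is treated as unknown only within the closed Feller region. For discretely sampled CIR processes with $a>\sigma_1^2/2$, see Ben Alaya, Kebaier and Tran \cite{BKT} and Ning \cite{Ning}. Anne et al.\ \cite{ALYZ} study least squares estimators for discrete time affine processes whose parameters approach criticality.

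We remove the restriction on $a$, and we localize around any sequence $\btheta_T=(a_T,\alpha_T,b_T,\beta_T)$ converging in $\Theta$. If $\lim b_T\geq0$, the type of the limit experiment is decided by
\[
 \kappa:=\lim\Bigl(\frac{a_T}{\sigma_1^2}-\frac12\Bigr)\log\int_0^T\ee^{b_Tt}\,\dd t,
 \qquad \gamma:=\lim b_TT,
\]
which exist in $[-\infty,\infty]$ along a subsequence. We find the limit for all values of $\kappa$ and $\gamma$ (see Theorem \ref{Thm_main}). Allowing arbitrary scaling matrices, we get
\[
 \text{LAQ}\iff\kappa=\infty,\qquad
 \text{LAMN}\iff\kappa=|\gamma|=\infty,\qquad
 \text{LAN}\iff\kappa=\gamma=\infty.
\]
Theorems 7.1 and 8.1 of \cite{BenPap} concern the constant sequences with $(\kappa,\gamma)=(\infty,\infty)$ and $(\infty,0)$. For $\kappa<\infty$ the limit is not dominated. If $\lim b_T<0$, we also find the limit for every $a>0$ (see Theorem \ref{Thm_super}). This corrects the limit law in \cite[Theorem 9.1]{BenPap}, and shows that the supercritical four-parameter model restricted to $a>\sigma_1^2/2$ is LAQ (see Remark \ref{Rem_corr}).

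Although LAQ fails at the Feller boundary, an asymptotically uniformly most powerful test of $a\leq\sigma_1^2/2$ exists (see Theorem \ref{Thm_test}). Finally, for $b\geq0$ we dispense with localization. A single experiment approximates the Heston experiment in Le Cam's distance, on parameter sets which may straddle the Feller boundary and contain critical points (see Theorem \ref{Thm_global}).

The local results are read off from Hellinger transforms, which take the singular parts of the measures into account. We compute them by the change of measure used for Bessel processes by Pitman and Yor \cite{PitYor}. The global result combines an asymptotic form of Basu's independence argument \cite{Basu} with a discretization in the manner of Le Cam \cite{LeCamYang}.

\section{Convergence of statistical experiments}

Throughout, $T$ runs through an arbitrary sequence tending to infinity. The symbol $\dd\PP/\dd\QQ$ stands for the density of the $\QQ$-absolutely continuous part of $\PP$. We write $\|\cdot\|$ for the Euclidean and the total variation norm, $\bI_p$ for the unit matrix, $\be_i$ for the unit vectors, and $\otimes$ for the product of experiments and the Kronecker product. Gamma distributions have unit scale.

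\begin{Def}
Experiments $(\QQ_{\bh,T})_\bh$ converge to $(\QQ_\bh)_\bh$ if, for each $\bh_0$, the finite dimensional distributions of $(\dd\QQ_{\bh,T}/\dd\QQ_{\bh_0,T})_\bh$ under $\QQ_{\bh_0,T}$ converge to those of $(\dd\QQ_\bh/\dd\QQ_{\bh_0})_\bh$ under $\QQ_{\bh_0}$. The Hellinger transform of $(\QQ_\bh)_\bh$ at points $\bh_1,\dots,\bh_m$ and positive weights $p_1,\dots,p_m$ with sum $1$ is $\int\prod_i(\dd\QQ_{\bh_i})^{p_i}$.
\end{Def}

The next theorem is due to Le Cam, see \cite[Chapters 2 and 3]{LeCamYang} or Strasser \cite[Chapters 9 and 10]{Str}. It requires neither domination nor contiguity.

\begin{Thm}\label{LeCam}
Experiments converge to a given experiment if and only if their Hellinger transforms converge to its Hellinger transform for all choices of points and weights.
\end{Thm}

The following notions are those of \cite[Section 2]{BenPap}, with a moving centre.

\begin{Def}
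Let $\Theta\subset\RR^p$ be open and $\btheta_T\to\btheta\in\Theta$. Given matrices $\br_T\in\RR^{p\times p}$, call vectors $\bh_T$ admissible if $\btheta_T+\br_T\bh_T\in\Theta$. The experiments $(\PP_{\btheta,T})_{\btheta\in\Theta}$ are LAQ along $(\btheta_T)$ if there are such matrices, random vectors $\bDelta_T$ and symmetric random matrices $\bJ_T$ with the following properties under $\PP_{\btheta_T,T}$. For all bounded admissible $\bh_T$,
\begin{equation}\label{LAQ}
 \log\frac{\dd\PP_{\btheta_T+\br_T\bh_T,T}}{\dd\PP_{\btheta_T,T}}
 =\bh_T^\top\bDelta_T-\frac12\bh_T^\top\bJ_T\bh_T+\oo_\PP(1).
\end{equation}
The pairs $(\bDelta_T,\bJ_T)$ are tight. If they converge in distribution to $(\bDelta,\bJ)$ along a subsequence, then $\bJ$ is almost surely positive definite, and
\begin{equation}\label{mass}
 \EE\exp\bigl\{\bh^\top\bDelta-\tfrac12\bh^\top\bJ\bh\bigr\}=1
\end{equation}
for every limit $\bh$ of admissible vectors along this subsequence. They are LAMN if, in addition, the conditional law of $\bDelta$ given $\bJ$ is always $\cN_p(\bzero,\bJ)$, and LAN if, moreover, $\bJ$ is always non-random.
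\end{Def}

To disprove these properties it is enough to examine one suitable scaling.

\begin{Lem}\label{rigid}
Suppose that \eqref{LAQ} holds with bounded invertible matrices $\br_T$, and that $(\bDelta_T,\bJ_T)\distr(\bDelta,\bJ)$ with $\bJ$ almost surely positive definite. If LAQ, LAMN or LAN holds with some $(\br_T',\bDelta_T',\bJ_T')$, then the same property holds with $(\br_T,\bDelta_T,\bJ_T)$.
\end{Lem}

\noindent{\bf Proof.}
Put $\bQ_T:=\br_T^{-1}\br_T'$. If these matrices were unbounded, then along a subsequence there would be $\bh_T\to\bzero$ with $\bQ_T\bh_T\to\bk\ne\bzero$, where $\bk$ is so small that $\btheta_T\pm\br_T'\bh_T\in\Theta$ for large $T$. The sum of the log-likelihood ratios at these two points would tend to $0$ by the primed expansion, and to $-\bk^\top\bJ\bk$ by the other one. Hence $(\bQ_T)$ is bounded.

Comparing the two expansions at finitely many small vectors now gives
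\[
 (\bDelta_T',\bJ_T')=(\bQ_T^\top\bDelta_T,\,\bQ_T^\top\bJ_T\bQ_T)+\oo_\PP(1).
\]
Every accumulation point $\bQ$ of $(\bQ_T)$ is invertible, because $\bQ^\top\bJ\bQ$ is positive definite. Condition \eqref{mass}, conditional normality and non-randomness therefore pass from $(\bQ^\top\bDelta,\bQ^\top\bJ\bQ)$ to $(\bDelta,\bJ)$.
\proofend

\section{Radon--Nikodym derivatives without the Feller condition}

Replace $(Y,X)$ by
\[
 \Bigl(\frac{Y}{\sigma_1^2},\ \frac{X-\varrho\sigma_2Y/\sigma_1}{\sigma_1\sigma_2\sqrt{1-\varrho^2}}\Bigr).
\]
This is a Heston process with $\sigma_1=\sigma_2=1$ and $\varrho=0$. The pairs $(a,\alpha)$ and $(b,\beta)$ undergo fixed invertible linear maps, which send $a$ to $a/\sigma_1^2$ and preserve $b$. Hence \emph{we assume from now on that $\sigma_1=\sigma_2=1$ and $\varrho=0$}, without loss of generality. With the column vectors $\bZ=(Y,X)$, $\bW=(W,B)$, $\bu=(a,\alpha)$ and $\bv=(b,\beta)$, the model reads
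\begin{equation}\label{SDE0}
 \dd\bZ_t=(\bu-\bv Y_t)\,\dd t+\sqrt{Y_t}\,\dd\bW_t.
\end{equation}
It has a pathwise unique strong solution, also for $y_0=0$, see \cite[Proposition 2.1]{BarPap}. Let $\PP_\btheta$ be its law, $\PP_{\btheta,T}$ the law of the path on $[0,T]$, and $\cE_T:=(\PP_{\btheta,T})_{\btheta\in\Theta}$. Put $\nu:=a-\frac12$, $\tau:=\inf\{t:Y_t=0\}$, and
\[
 H_t:=\int_0^t\frac{\dd s}{Y_s},\quad A_t:=\int_0^tY_s\,\dd s,\quad
 \bM_t:=\int_0^t\frac{\dd\bW_s}{\sqrt{Y_s}},\quad \bN_t:=\int_0^t\sqrt{Y_s}\,\dd\bW_s,
\]
where $\bM_t$ is defined for $t<\tau$. By It\^o's formula, the first coordinates are
\begin{equation}\label{Ito}
 M_t^{(1)}=\log(Y_t/y_0)-\nu H_t+bt,\qquad N_t^{(1)}=Y_t-y_0-at+bA_t.
\end{equation}
For the CIR process, the exact recovery of $a$ in part (i) below goes back to \cite{Ove}.

\begin{Lem}\label{RN}
{\rm(i)} Almost surely, $H_\tau=\infty$ on $\{\tau<\infty\}$. There is a statistic $\bU_T$ in $\cE_T$ which equals $\bu$ on $\{\tau\leq T\}$, $\PP_\btheta$-almost surely for every $\btheta\in\Theta$.

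{\rm(ii)} Let $\btheta$ and $\widetilde\btheta=\btheta+(\bff,\bg)$ belong to $\Theta$, where $\bff,\bg\in\RR^2$. On $\{\tau>T\}$ the measures $\PP_{\widetilde\btheta,T}$ and $\PP_{\btheta,T}$ are equivalent, and
\begin{equation}\label{LR}
 \log\frac{\dd\PP_{\widetilde\btheta,T}}{\dd\PP_{\btheta,T}}
 =\bff^\top\bM_T-\bg^\top\bN_T-\frac12\bigl(\|\bff\|^2H_T-2T\bff^\top\bg+\|\bg\|^2A_T\bigr).
\end{equation}
If $\bff\ne\bzero$, they are singular on $\{\tau\leq T\}$. If $\bff=\bzero$, they are equivalent on the whole space, and \eqref{LR} holds there without the terms containing $\bff$, even for $y_0=0$.
\end{Lem}

\noindent{\bf Proof.}
On $\{\tau<\infty,H_\tau<\infty\}$ the local martingale $M^{(1)}$ has a finite limit at $\tau$. By \eqref{Ito} so has $\log Y$, hence this event is null. Let $\tau_n:=\inf\{t:H_t\geq n\}$. On $\{\tau\leq T\}$ we have $\tau_n<\tau$ and
\[
 \frac1n\int_0^{\tau_n}\frac{\dd\bZ_s}{Y_s}=\bu-\frac{\tau_n}{n}\bv+\frac{\bM_{\tau_n}}{n}\to\bu,
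\]
by the Dambis--Dubins--Schwarz theorem and the strong law for Wiener processes. The integrand is continuous on $[0,\tau_n]$, so the integral has a version not depending on the measure, see Karandikar \cite{Kar}. This proves (i) and the singularity in (ii).

Put $\bk_s:=(\bff-\bg Y_s)/\sqrt{Y_s}$, read as $-\bg\sqrt{Y_s}$ if $\bff=\bzero$. By (i), $\int_0^t\|\bk_s\|^2\dd s$ is continuous in $t$ with values in $[0,\infty]$, under both measures. Let $\tau_n'$ be the time at which it reaches $n$. The stochastic exponential of $\int\bk^\top\dd\bW$, stopped at $\tau_n'\wedge T$, satisfies Novikov's condition. Under the measure with this density, $\bZ$ solves \eqref{SDE0} with parameter $\widetilde\btheta$ up to that time, by Girsanov's theorem. Pathwise uniqueness then gives equivalence and \eqref{LR} on $\{\tau_n'>T\}$. These events increase to $\{\tau>T\}$ if $\bff\ne\bzero$, and to the whole space if $\bff=\bzero$.
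\proofend

\medskip
If only $(a,b)$ is changed, to $(\ta,\tb)=(a+s,b+q)$, then \eqref{Ito} turns the right hand side of \eqref{LR} into
\begin{equation}\label{LRY}
 s\log\frac{\ee^{\tb T}Y_T}{y_0}-q(Y_T-y_0-aT)-\frac{(\nu+s)^2-\nu^2}{2}H_T-\frac{\tb^2-b^2}{2}A_T.
\end{equation}
For $\br_T=\diag(r_{T,1},r_{T,2})\otimes\bI_2$, the expansion \eqref{LAQ} holds on $\{\tau>T\}$ with no remainder and with
\begin{equation}\label{DJ}
 \bDelta_T:=\begin{bmatrix}r_{T,1}\bM_T\\-r_{T,2}\bN_T\end{bmatrix},\qquad
 \bJ_T:=\begin{bmatrix}r_{T,1}^2H_T&-r_{T,1}r_{T,2}T\\-r_{T,1}r_{T,2}T&r_{T,2}^2A_T\end{bmatrix}\otimes\bI_2.
\end{equation}
We set both equal to zero on $\{\tau\leq T\}$.

\begin{Cor}\label{noLAQ}
If $\liminf\PP_{\btheta_T}(\tau\leq T)>0$, then $(\cE_T)$ is not LAQ along $(\btheta_T)$.
\end{Cor}

\noindent{\bf Proof.}
Suppose that LAQ holds with $(\br_T',\bDelta_T',\bJ_T')$. If the first two rows of $\br_T'$ are not both zero along a subsequence, then some bounded admissible $\bh_T$ change $\bu$. Their likelihood ratios vanish on $\{\tau\leq T\}$, contrary to \eqref{LAQ}. Otherwise $\br_T'\bh_T=\bzero$ for some unit vectors $\bh_T$ and all large $T$. Then \eqref{LAQ} at $\pm\bh_T$ gives $\bh_T^\top\bJ_T'\bh_T\stoch0$, contrary to positive definiteness in the limit.
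\proofend

\section{Hellinger transforms for Heston models}\label{section_Hell}

By Cox et al.\ \cite{CIR}, $Y_T$ is distributed as $cG$, where $G$ is Gamma with shape $2a+n$, and $n$ is drawn from the Poisson law with mean $\zeta$. Here, with continuous extension to $b=0$,
\begin{equation}\label{trans}
 c=\frac{1-\ee^{-bT}}{2b},\qquad \zeta=\frac{y_0\ee^{-bT}}{c}.
\end{equation}
For $a,z>0$ and $s\geq0$ consider the continuous function
\[
 K(a,s,z):=z^s\ee^{-z}\sum_{n=0}^\infty\frac{z^n}{n!}\,\frac{\Gamma(2a+s+n)}{\Gamma(2a+2s+n)}.
\]
Transforms of the following kind are classical, see \cite{PitYor,BenKeb2}. We derive the form that we need, for all $a>0$.

\begin{Pro}\label{Laplace}
For $\lambda,\mu\geq0$ put $s:=\sqrt{\nu^2+\lambda}-\nu$, $\tb:=\sqrt{b^2+\mu}$, and
\[
 S:=\frac{\sinh(\tb T/2)}{\tb},\quad C:=\cosh(\tb T/2)+bS,\quad
 \Psi:=(\ee^{-bT/2}C)^{-2a}\ee^{-y_0\mu S/C},\quad z:=\frac{y_0}{SC},
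\]
where $S:=T/2$ if $\tb=0$. Then
\[
 \EE_\btheta\bigl(\ee^{-\lambda H_T/2-\mu A_T/2};\,\tau>T\bigr)=\Psi K(a,s,z),\qquad
 \EE_\btheta\bigl(\ee^{-\mu A_T/2}\bigr)=\Psi.
\]
The second formula also holds for $y_0=0$.
\end{Pro}

\noindent{\bf Proof.}
Use \eqref{LRY} with $\ta=a+s\geq\frac12$ and $q=\tb-b$. Under the new parameter $\tau=\infty$. With $c$, $\zeta$ and $G$ belonging to $(\ta,\tb)$, the first expectation is therefore
\[
 \ee^{-q(y_0+aT)}\,\EE\bigl((G/\zeta)^{-s}\ee^{qcG}\bigr).
\]
Conditioning on the Poisson variable gives, for $w>0$,
\begin{equation}\label{PG}
 \EE\bigl((G/\zeta)^{-s}\ee^{(1-w)G}\bigr)=w^{-2a}\ee^{\zeta/w-\zeta}K(a,s,\zeta/w).
\end{equation}
We have $c=\ee^{-\tb T/2}S$ and $w:=1-qc=\ee^{-\tb T/2}C>0$. Hence $\zeta/w=z$, $\ee^{-qaT}w^{-2a}=(\ee^{-bT/2}C)^{-2a}$, and
\[
 z-\zeta-qy_0=-qy_0(C-\ee^{-\tb T/2})/C=-y_0\mu S/C.
\]
This proves the first formula. For the second, repeat the calculation with $\ta=a$, using the last statement of Lemma \ref{RN}. The factor $K$ is then absent.
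\proofend

\medskip
For points $\bh_i=(\bff_i,\bg_i)\in\RR^2\times\RR^2$ and weights $p_i$, write $\bar\bh=(\bar\bff,\bar\bg):=\sum p_i\bh_i$ and
\begin{equation}\label{lmc}
 \lambda:=\sum p_i\|\bff_i-\bar\bff\|^2,\quad
 \mu:=\sum p_i\|\bg_i-\bar\bg\|^2,\quad
 \chi:=\sum p_i(\bff_i-\bar\bff)^\top(\bg_i-\bar\bg).
\end{equation}

\begin{Cor}\label{Hell}
Let $\br_T=\diag(r_{T,1},r_{T,2})\otimes\bI_2$ with $r_{T,1},r_{T,2}>0$. Denote by $\bar a_T,s_T,\Psi_T,z_T$ the quantities $a,s,\Psi,z$ of Proposition \ref{Laplace} for the parameter $\btheta_T+\br_T\bar\bh$ and the arguments $(r_{T,1}^2\lambda,r_{T,2}^2\mu)$. The Hellinger transform of the local experiment $(\PP_{\btheta_T+\br_T\bh,T})_\bh$ equals
\[
 \ee^{r_{T,1}r_{T,2}T\chi}\,\Psi_T\,K(\bar a_T,s_T,z_T)\quad\text{if }\lambda>0,
 \qquad \Psi_T\quad\text{if }\lambda=0.
\]
\end{Cor}

\noindent{\bf Proof.}
Take densities with respect to $\PP_{\btheta_T+\br_T\bar\bh,T}$. In the weighted sum of the expressions \eqref{LR} the linear terms cancel. If $\lambda=0$, this applies on the whole space. If $\lambda>0$, it applies on $\{\tau>T\}$. The complement then contributes nothing, since two of the measures are singular on it. Now use Proposition \ref{Laplace}.
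\proofend

\medskip
Let $\btheta_T\to\btheta=(a,\alpha,b,\beta)\in\Theta$ and $b_TT\to\gamma\in[-\infty,\infty]$. Put $\nu_T:=a_T-\frac12$ and $L_T:=\log\int_0^T\ee^{b_Tt}\dd t$. The scaling for $(b,\beta)$ and the size of $L_T$ are given by
\begin{equation}\label{r2}
 \begin{array}{lll}
 r_{T,2}:=\sqrt{b_T/(a_TT)},&L_T=b_TT-\log b_T+\oo(1),&\text{if }\gamma=\infty,\\[1mm]
 r_{T,2}:=1/T,&L_T=\log T+\OO(1),&\text{if }\gamma\in\RR,\\[1mm]
 r_{T,2}:=|b_T|\ee^{b_TT/2},&L_T=-\log|b_T|+\oo(1),&\text{if }\gamma=-\infty.
 \end{array}
\end{equation}
If $b\geq0$, then $L_T\to\infty$, $b_TT\leq L_T+\OO(1)$ and $r_{T,2}T=\OO(\sqrt{L_T})$.

\begin{Lem}\label{asymp}
In Corollary \ref{Hell}, choose $r_{T,2}$ by \eqref{r2}, and suppose that $\bar a_T\to\bar a>0$, with $\bar a=a$ if $b\geq0$. Put $w:=1+\mu/4$. Then
\[
 \Psi_T\to\begin{cases}
  \ee^{-\mu/2},&\gamma=\infty,\\
  \Psi^0(a,\gamma+\bar g_1,\mu),&\gamma\in\RR,\\
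  w^{-2\bar a}\ee^{-|b|y_0\mu/(2w)},&\gamma=-\infty,
 \end{cases}
\]
where $\Psi^0(a,b,\mu)$ is the value of $\Psi$ for $T=1$ and $y_0=0$. Moreover, $-\log z_T\sim L_T$ if $b\geq0$, and $z_T\to2|b|y_0/w$ if $b<0$.
\end{Lem}

\noindent{\bf Proof.}
Write $r=r_{T,2}$, $\bar b=b_T+r\bar g_1$ and $\tb=(\bar b^2+r^2\mu)^{1/2}$.

If $\gamma=\infty$, then $r/b_T\to0$, so $\tb\sim\bar b\sim b_T$ and $(\tb-\bar b)T=r^2\mu T/(\tb+\bar b)\to\mu/(2a)$. Further, $C\sim\ee^{\tb T/2}$ and $S\sim\ee^{\tb T/2}/(2b_T)$. Thus $r^2S/C\to0$, $\Psi_T\to\ee^{-\mu/2}$, and $-\log z_T=L_T+rT\bar g_1+\OO(1)\sim L_T$.

If $\gamma\in\RR$, then $\bar bT\to\gamma+\bar g_1$. The quantities $S/T$ and $C$ tend to the positive values of $S$ and $C$ which occur in $\Psi^0(a,\gamma+\bar g_1,\mu)$. Hence $r^2S/C\to0$ and $-\log z_T=\log T+\OO(1)$, which gives both claims.

If $\gamma=-\infty$, put $\epsilon:=\ee^{b_TT/2}$. Since $r/|b_T|\to0$ and $rT\to0$, both $\tb T$ and $-\bar bT$ equal $|b_T|T+\oo(1)$. Using $\tb+\bar b=r^2\mu/(\tb-\bar b)$, we get
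\[
 C=\frac{\tb+\bar b}{2\tb}\ee^{\tb T/2}+\frac{\tb-\bar b}{2\tb}\ee^{-\tb T/2}\sim w\epsilon,
 \qquad S\sim\frac1{2|b_T|\epsilon}.
\]
So $\ee^{-\bar bT/2}C\to w$, $r^2S/C\to|b|/(2w)$ and $z_T\sim2|b_T|y_0/w$, as required.
\proofend

\section{Subcritical and critical cases}\label{section_main}

Let $\btheta_T$ be as in Section \ref{section_Hell}, with $b\geq0$. The numbers $b_T$ may be negative. Suppose that $\nu_TL_T\to\kappa\in[-\infty,\infty]$, and put
\[
 r_{T,1}:=\begin{cases}\sqrt{\nu_T/L_T},&\kappa=\infty,\\ 1/L_T,&\kappa<\infty,\end{cases}
 \qquad \omega:=\lim r_{T,1}r_{T,2}T.
\]
The limits $\gamma,\kappa,\omega$ always exist along a subsequence, and we assume that they exist. By \eqref{r2}, $\omega=0$ unless $\kappa=\gamma=\infty$, in which case $\omega^2=(\nu/a)\lim b_TT/L_T<1$.

The limits are built from the following experiments. In them $\cW$ is a standard planar Wiener process and $\cZ$ is a standard normal vector in $\RR^2$. The experiment $\cF_\kappa$ has parameter $\bff\in\RR^2$.
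\begin{itemize}
\item In $\cF_\infty$ one observes a vector with law $\cN_2(\bff,\bI_2)$.
\item In $\cF_\kappa$, $\kappa\in\RR$, one observes $(\kappa\be_1+\bff)t+\cW_t$ until the time $\eta\leq\infty$ at which its first coordinate reaches $1$.
\item In $\cF_{-\infty}$ one observes $\bff$ itself.
\end{itemize}
The experiment $\cG_\gamma$ has parameter $\bg\in\RR^2$.
\begin{itemize}
\item In $\cG_\infty$ one observes a vector with law $\cN_2(\bg,\bI_2)$.
\item In $\cG_\gamma$, $\gamma\in\RR$, one observes on $[0,1]$ the solution $(\cY,\cX)$ of \eqref{SDE0}, driven by $\cW$ and started at the origin, with parameter $(a,\alpha,\gamma+g_1,g_2)$.
\item In $\cG_{-\infty}$ one observes $\Upsilon$, where $2\Upsilon$ is Gamma with shape $2a$, and a vector with conditional law $\cN_2(\Upsilon\bg,\Upsilon\bI_2)$.
\end{itemize}
Except in $\cF_{-\infty}$, the log-likelihood ratio of $\bk$ against $\bzero$ has the form $\bk^\top\bDelta-j\|\bk\|^2/2$. Under the parameter $\bzero$, the pair $(\bDelta,j)$ is
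\begin{equation}\label{pairs}
 \begin{array}{ll}
 (\cZ,1)\ \text{ in }\cF_\infty\text{ and }\cG_\infty,&(\cW_\eta,\eta)\ \text{ in }\cF_\kappa,\text{ on }\{\eta<\infty\},\\[1mm]
 (\sqrt\Upsilon\cZ,\Upsilon)\ \text{ in }\cG_{-\infty},\quad&
 \bigl(-\int_0^1\sqrt{\cY_t}\,\dd\cW_t,\int_0^1\cY_t\,\dd t\bigr)\ \text{ in }\cG_\gamma.
 \end{array}
\end{equation}
On $\{\eta=\infty\}$ the strong law determines $\bff$, so the likelihood ratios vanish there.

\begin{Thm}\label{Thm_main}
Let $\btheta_T\to\btheta\in\Theta$ with $b\geq0$, and let $\kappa,\gamma,\omega$ and $\br_T=\diag(r_{T,1},r_{T,2})\otimes\bI_2$ be as above.

{\rm(i)} If $(\kappa,\gamma)\ne(\infty,\infty)$, the experiments $(\PP_{\btheta_T+\br_T\bh,T})_{\bh\in\RR^4}$ converge to $\cF_\kappa\otimes\cG_\gamma$. If $\kappa=\gamma=\infty$, they converge to $(\cN_4(\bJ\bh,\bJ))_{\bh\in\RR^4}$, where
\[
 \bJ=\begin{bmatrix}1&-\omega\\-\omega&1\end{bmatrix}\otimes\bI_2.
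\]

{\rm(ii)} We have $\PP_{\btheta_T}(\tau>T)\to\ee^{2\min(\kappa,0)}$. If $\kappa>-\infty$, then under $\PP_{\btheta_T}(\,\cdot\,|\,\tau>T)$ the pair \eqref{DJ} converges in distribution to the coefficients $(\bDelta,\bJ)$ of the limiting log-likelihood ratio, conditioned on $\{\eta<\infty\}$ if $\kappa\in\RR$.

{\rm(iii)} Along $(\btheta_T)$, with arbitrary scaling matrices allowed, $(\cE_T)$ is LAQ if and only if $\kappa=\infty$. It is LAMN if and only if $\kappa=|\gamma|=\infty$, and LAN if and only if $\kappa=\gamma=\infty$.
\end{Thm}

\noindent{\bf Proof.}
(i) We use the notation \eqref{lmc}. As in Corollary \ref{Hell}, the Hellinger transform of $\cG_\gamma$ is the mean of $\ee^{-\mu j/2}$ under $\bar\bg$. This is the limit of $\Psi_T$ in Lemma \ref{asymp}; note that $b=0$ if $\gamma=-\infty$. The transform of $\cF_\kappa$ is $1$ if $\lambda=0$. If $\lambda>0$, it is $\ee^{-\ell}$, where
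\[
 \ell:=\begin{cases}
  \lambda/2,&\kappa=\infty,\\
  \sqrt{(\kappa+\bar f_1)^2+\lambda}-(\kappa+\bar f_1),&\kappa\in\RR,\\
  \infty,&\kappa=-\infty.
 \end{cases}
\]
Indeed, for real $\kappa$ it equals $\EE_{\bar\bff}(\ee^{-\lambda\eta/2};\,\eta<\infty)$, the Laplace transform of a Brownian passage time.

In Corollary \ref{Hell} we have $s_T=(\bar\nu_T^2+r_{T,1}^2\lambda)^{1/2}-\bar\nu_T$, where $\bar\nu_T=\nu_T+r_{T,1}\bar f_1$. This sequence is bounded, and $s_TL_T\to\ell$. For $\kappa<\infty$ this is immediate. For $\kappa=\infty$ it follows from $r_{T,1}/\nu_T\to0$, which gives $s_T\sim r_{T,1}^2\lambda/(2\nu_T)$. As $z\to0$,
\[
 K(a,s,z)=z^s\,\frac{\Gamma(2a+s)}{\Gamma(2a+2s)}\,(1+\OO(z)),
\]
locally uniformly in $a>0$ and $s\geq0$. Since $-\log z_T\sim L_T$, and $s_T\to0$ when $\ell<\infty$, we obtain $K(\bar a_T,s_T,z_T)\to\ee^{-\ell}$.

Thus the transforms of the local experiments converge to $\ee^{\omega\chi}$ times that of $\cF_\kappa\otimes\cG_\gamma$. For $\kappa=\gamma=\infty$ this is $\ee^{-(\lambda-2\omega\chi+\mu)/2}$, the transform of the stated Gaussian experiment. In all other cases $\omega=0$. Theorem \ref{LeCam} gives (i).

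(ii) Take $\lambda=\mu=0$ in Proposition \ref{Laplace}. Then $\Psi=1$ and $s=|\nu_T|-\nu_T$, and the preceding argument gives the limit of $\PP_{\btheta_T}(\tau>T)$. For real $\kappa$ this limit equals $\PP(\eta<\infty)$.

Consider the vector of likelihood ratios at the points $\pm\be_i$ and $\be_i+\be_k$. It converges in distribution by (i). It lies in the open positive orthant exactly on $\{\tau>T\}$, and we have just seen that the probability of this orthant converges to its probability in the limit. By the portmanteau theorem, the laws conditioned on the orthant converge. There $(\bDelta_T,\bJ_T)$ is a fixed linear function of the logarithms of the coordinates, which proves (ii).

(iii) If $\kappa<0$, use Corollary \ref{noLAQ}. If $\kappa\geq0$, then by (ii) and Lemma \ref{rigid} we need only examine $(\bDelta,\bJ)$. For real $\kappa$ the left hand side of \eqref{mass} is the probability of $\{\eta<\infty\}$ under $\bh$, which is less than $1$ for $h_1<-\kappa$. For $\kappa=\infty$ all measures of the limit experiment are equivalent, so LAQ holds.

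In the latter case (i) and \eqref{pairs} show LAN for $\gamma=\infty$, and LAMN with random $\bJ$ for $\gamma=-\infty$. For real $\gamma$, LAMN would imply $\EE(\exp\{\bh^\top\bDelta-\frac12\bh^\top\bJ\bh\}\,|\,\bJ)=1$. The law of $\bJ$ would then be the same under every $\bh$. But $\int_0^1\cY_t\,\dd t$ has mean $a\int_0^1\int_0^t\ee^{-(\gamma+g_1)s}\dd s\,\dd t$, which depends on $g_1$.
\proofend

\begin{Rem}
For constant sequences, the orders of $(r_{T,1}^{-1},r_{T,2}^{-1})$ and the limits are as follows, in the notation of \eqref{SDE}. The first column is the result of \cite{BenPap}.
\[
\begin{array}{c|c|c|c}
 &a>\sigma_1^2/2&a=\sigma_1^2/2&a<\sigma_1^2/2\\ \hline
 b>0&(\sqrt T,\sqrt T),\ \text{Gaussian}&(T,\sqrt T),\ \cF_0\otimes\cG_\infty&(\text{exact},\sqrt T),\ \cF_{-\infty}\otimes\cG_\infty\\
 b=0&(\sqrt{\log T},T),\ \cF_\infty\otimes\cG_0&(\log T,T),\ \cF_0\otimes\cG_0&(\text{exact},T),\ \cF_{-\infty}\otimes\cG_0
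\end{array}
\]
Moving centres reveal a further transition inside the LAN region. If $\nu>0$ and $b_T=xT^{-1}\log T$ with $x>0$, then $\omega^2=\frac{\nu}{a}\cdot\frac{x}{1+x}$. So the two blocks of parameters become coupled when $b_T$ is of order $T^{-1}\log T$, whereas normality sets in as soon as $b_TT\to\infty$.
\end{Rem}

For later use, put
\begin{equation}\label{IL}
 I_T:=H_T-\frac{T^2}{A_T},\qquad
 \Lambda_T:=\log\frac{Y_T}{y_0}+\frac{T(y_0+T/2-Y_T)}{A_T}.
\end{equation}
By the Cauchy--Schwarz inequality $I_T>0$ almost surely, and $I_T=\infty$ exactly on $\{\tau\leq T\}$. On this event let $(\ha_T,\widehat\alpha_T):=\bU_T$. On its complement let $(\ha_T,\widehat\alpha_T)$ be the usual maximum likelihood estimator $I_T^{-1}\bigl(\int_0^TY_s^{-1}\dd\bZ_s-T(\bZ_T-\bZ_0)/A_T\bigr)$. There, by \eqref{SDE0} and It\^o's formula,
\begin{equation}\label{MLE}
 I_T\begin{bmatrix}\ha_T-a\\ \widehat\alpha_T-\alpha\end{bmatrix}=\bM_T-\frac{T}{A_T}\bN_T,
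 \qquad \ha_T=\frac12+\frac{\Lambda_T}{I_T}.
\end{equation}

\begin{Cor}\label{lf}
In Theorem \ref{Thm_main}, let $\kappa>-\infty$. Put $\btheta_T^x:=\btheta_T+x\br_T(1,0,\omega,0)^\top$ and $D_T(x):=\dd\PP_{\btheta_T^x,T}/\dd\PP_{\btheta_T,T}$. Under $\PP_{\btheta_T}(\,\cdot\,|\,\tau>T)$ we have $D_T(x_T)=e_x(\Xi_T)+\oo_\PP(1)$ whenever $x_T\to x\in\RR$, where $\Xi_T$ and $e_x$ are as follows.

{\rm(i)} If $\kappa=\infty$, then $\Xi_T:=(\ha_T-a_T)\sqrt{I_T}\distr\cN(0,1)$, $r_{T,1}^2I_T\stoch1-\omega^2$, and
\[
 e_x(t):=\exp\bigl\{xt\sqrt{1-\omega^2}-x^2(1-\omega^2)/2\bigr\}.
\]

{\rm(ii)} If $\kappa\in\RR$, then $\Xi_T:=I_T/L_T^2$ converges in distribution to $\eta$ conditioned on $\{\eta<\infty\}$, $\Lambda_T/L_T\stoch1$, and
\[
 e_x(t):=\exp\bigl\{x-(\kappa x+x^2/2)t\bigr\}.
\]
\end{Cor}

\noindent{\bf Proof.}
By Theorem \ref{Thm_main}, $r_{T,2}^2A_T$ has a positive limit in distribution, which is $1$ if $\omega\ne0$. So \eqref{IL} and \eqref{MLE} give
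\[
 r_{T,1}^2I_T=r_{T,1}^2H_T-\omega^2+\oo_\PP(1),\qquad
 r_{T,1}I_T(\ha_T-a_T)=(1,0,\omega,0)\bDelta_T+\oo_\PP(1).
\]
Both parts follow from these identities, \eqref{LR} and Theorem \ref{Thm_main} (ii). For the second part use also $\cW_\eta^{(1)}=1-\kappa\eta$ and $\Lambda_T=I_T(\ha_T-a_T)+\nu_TI_T$.
\proofend

\section{Supercritical case}

For $b<0$ define an experiment $\cS$ with parameter $\bh=(\bff,\bg)$, $h_1>-a$, as follows. One observes on $[0,1]$ the solution $(\cY,\cX)$ of \eqref{SDE0}, driven by $\cW$ and started at $(|b|y_0,0)$, with parameter $(\bu+\bff,\bzero)$. Then one observes a vector with conditional law $\cN_2(\cY_1\bg,\cY_1\bI_2)$.

\begin{Thm}\label{Thm_super}
Let $\btheta_T\to\btheta\in\Theta$ with $b<0$, and $\br_T:=\diag(1,|b_T|\ee^{b_TT/2})\otimes\bI_2$.

{\rm(i)} The experiments $(\PP_{\btheta_T+\br_T\bh,T})_{h_1>-a}$ converge to $\cS$.

{\rm(ii)} If $a\geq\frac12$, then $(\bDelta_T,\bJ_T)\distr(\bDelta,\bJ)$ under $\PP_{\btheta_T}$, where
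\[
 \bDelta=\begin{bmatrix}\int_0^1\cY_t^{-1/2}\dd\cW_t\\[1mm] \sqrt{\cY_1}\,\cZ\end{bmatrix},\qquad
 \bJ=\begin{bmatrix}\int_0^1\cY_t^{-1}\dd t&0\\0&\cY_1\end{bmatrix}\otimes\bI_2,
\]
$\cY$ belongs to $\bh=\bzero$, and $\cZ$ is independent of $\cW$. The left hand side of \eqref{mass} equals $1$ if $a+h_1\geq\frac12$. If $0<a+h_1<\frac12$, it equals $\PP(G\leq2|b|y_0)<1$, where $G$ is Gamma with shape $1-2(a+h_1)$.

{\rm(iii)} On the whole of $\Theta$, the family $(\cE_T)$ is not LAQ along $(\btheta_T)$ for any scaling matrices. If $a>\frac12$, its restriction to $(\frac12,\infty)\times\RR^3$ is LAQ, but it is not LAMN for any scaling matrices.
\end{Thm}

\noindent{\bf Proof.}
Put $\bar a:=a+\bar f_1$, $\zeta:=2|b|y_0$ and $w:=1+\mu/4$. Let $s:=((\bar a-\frac12)^2+\lambda)^{1/2}-(\bar a-\frac12)$ if $\lambda>0$, and $s:=0$ if $\lambda=0$; note that $K(\bar a,0,\cdot)=1$. Since $r_{T,2}T\to0$, Corollary \ref{Hell} and Lemma \ref{asymp} show that the Hellinger transforms converge to
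\begin{equation}\label{Slim}
 w^{-2\bar a}\ee^{\zeta/w-\zeta}K(\bar a,s,\zeta/w).
\end{equation}
The transform of $\cS$ is the mean of $\exp\{-\frac\lambda2\int_0^1\cY_t^{-1}\dd t-\frac\mu2\cY_1\}$ under $\bar\bh$, where $0\cdot\infty:=0$. By \eqref{LRY} with $b=\tb=0$, it is the mean of $(2\cY_1/\zeta)^{-s}\ee^{-\mu\cY_1/2}$ with $\bar a+s$ in place of $\bar a$. By \eqref{trans} and \eqref{PG} this is \eqref{Slim}, which proves (i).

For $a'<\frac12$ and $s=1-2a'$ we have
\[
 K(a',s,\zeta)=\ee^{-\zeta}\sum_{n=0}^\infty\frac{\zeta^{s+n}}{\Gamma(s+n+1)},
\]
the Gamma distribution function with shape $s$ at $\zeta$. By Proposition \ref{Laplace}, this is the probability that $\cY$ with parameter $a'$ avoids zero on $[0,1]$. Similarly, $\PP_{\btheta_T}(\tau>T)\to K(a,|\nu|-\nu,\zeta)$, which equals $1$ exactly when $a\geq\frac12$. The convergence in (ii) now follows as in Theorem \ref{Thm_main} (ii), using small multiples of the points chosen there. By Lemma \ref{RN}, the left hand side of \eqref{mass} is the probability under $\bh$ that $\cY$ avoids zero. This completes (ii).

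The statements on LAQ follow from (ii) and Lemma \ref{rigid} if $a\geq\frac12$, and from Corollary \ref{noLAQ} if $a<\frac12$. LAMN is excluded as in Theorem \ref{Thm_main}, since the mean $|b|y_0+a+h_1$ of $\cY_1$ depends on $\bh$.
\proofend

\begin{Rem}\label{Rem_corr}
Part (ii) differs in two places from Theorem 9.1 of the 2015 preprint \cite{BenPap}. In the notation used there, $\int_0^{-1/b}\widetilde\cY_u\,\dd u$ has to be replaced by $\int_0^{-1/b}\widetilde\cY_u^{-1}\dd u$, and $Z_1$ has to be multiplied by the square root of the latter integral. The vector $\bh=(0,1,0,0)$, given there as a counterexample to \eqref{mass}, then satisfies \eqref{mass}. The conclusion that LAQ fails on $\Theta$ remains true, but for $a>\sigma_1^2/2$ it is caused only by alternatives which violate the Feller condition.
\end{Rem}

\section{Asymptotically optimal tests}

Fix $a_0\geq\frac12$ and $\varepsilon\in(0,1)$, and consider $H_0:a\leq a_0$ against $H_1:a>a_0$, with $\alpha,b,\beta$ unknown. In this section $(\btheta_T)$ ranges over all sequences converging to a point of $\Theta$ with $b\geq0$. Tests $\psi_T$ have asymptotic level $\varepsilon$ if $\limsup\EE_{\btheta_T}\psi_T\leq\varepsilon$ for all such sequences in $H_0$. Let $\Phi$ be the standard normal distribution function. Let $\phi_T$ be the test which rejects if
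\[
 \tau>T\quad\text{and}\quad(\ha_T-a_0)\sqrt{I_T}>c,\qquad
 c:=\begin{cases}\Phi^{-1}(1-\varepsilon),&a_0>\frac12,\\ \Phi^{-1}(1-\varepsilon/2),&a_0=\frac12.\end{cases}
\]

\begin{Thm}\label{Thm_test}
The tests $\phi_T$ have asymptotic level $\varepsilon$. For any tests $\psi_T$ of asymptotic level $\varepsilon$ and every sequence $(\btheta_T)$ in $H_1$,
\[
 \limsup\,(\EE_{\btheta_T}\psi_T-\EE_{\btheta_T}\phi_T)\leq0.
\]
If $a_0=\frac12$ and $\nu_TL_T\to\kappa\in\RR$, then $\EE_{\btheta_T}\phi_T\to\Phi(\kappa/c-c)+\ee^{2\kappa}\Phi(-\kappa/c-c)$.
\end{Thm}

\noindent{\bf Proof.}
Passing to subsequences, we may assume that $\kappa,\gamma,\omega$ exist and that $d_T:=(a_T-a_0)/r_{T,1}\to d\in[-\infty,\infty]$. Theorem \ref{Thm_main} (ii) and Corollary \ref{lf} leave three cases.

If $\kappa=-\infty$, or if $\kappa\in\RR$ and $a_0>\frac12$, then $\btheta_T$ eventually belongs to $H_0$, and $\EE_{\btheta_T}\phi_T\to0$.

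If $\kappa=\infty$, then $\EE_{\btheta_T}\phi_T\to\Phi(d\sqrt{1-\omega^2}-c)$. Here $d=\infty$ when $a_0=\frac12$.

If $\kappa\in\RR$ and $a_0=\frac12$, then $d=\kappa$ and the test statistic is $\Lambda_T/\sqrt{I_T}$. So $\EE_{\btheta_T}\phi_T\to\PP(\eta<c^{-2})$, which is the stated expression. It increases with $\kappa$ and equals $\varepsilon$ at $\kappa=0$.

This proves the statement on the level. Optimality needs proof only in the last two cases with $0\leq d<\infty$. Then $\PP_{\btheta_T}(\tau>T)\to1$, and the sequence $\btheta_T^{-d_T}$ lies in $H_0$ and converges to $\btheta$. For every $k>0$,
\[
 \EE_{\btheta_T}\psi_T\leq k\,\EE_{\btheta_T^{-d_T}}\psi_T+\EE_{\btheta_T}\bigl(1-kD_T(-d_T)\bigr)^+.
\]
Hence $\limsup\EE_{\btheta_T}\psi_T\leq k\varepsilon+\EE(1-kD)^+$, where $D:=e_{-d}(\Xi)$ and $\Xi$ is the limit of $\Xi_T$. If $d=0$, take $k=1$.

If $d>0$, the limiting rejection event $R$ is $\{\Xi+d\sqrt{1-\omega^2}>c\}$ or $\{\Xi<c^{-2}\}$, respectively. It equals $\{kD<1\}$ for a suitable $k$. Weighting by $D$ centres $\Xi+d\sqrt{1-\omega^2}$ in the first case and removes the drift in the second, so $\EE(D;R)=\varepsilon$. The bound is therefore $\PP(R)$, the limiting power of $\phi_T$.
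\proofend

\medskip
Since the sequences are arbitrary, level and optimality hold uniformly on compact subsets of $\{\btheta\in\Theta:b\geq0\}$.

\section{Global approximation}

The deficiency of $(\PP_\btheta)$ with respect to $(\QQ_\btheta)$ is $\inf_\Pi\sup_\btheta\|\Pi\PP_\btheta-\QQ_\btheta\|$, where $\Pi$ runs through the Markov kernels. Le Cam's distance is the larger of the two deficiencies.

Define an experiment $\cB_T$ with parameter $\btheta$ as follows. First one observes the three numbers $(Y_T,X_T,A_T)$ of the Heston model. They determine $\Lambda:=\max(\Lambda_T,1)$ by \eqref{IL}. Then one observes
\[
 \bxi_t:=(a-\tfrac12,\ \alpha)^\top t+\cW_t,
\]
with $\cW$ independent of the first observation, until the time $\eta_T\leq\infty$ at which the first coordinate of $\bxi$ reaches $\Lambda$.

\begin{Thm}\label{Thm_global}
Let $\Theta_0$ consist of all $\btheta$ for which $(a,b)$ lies in a given compact subset of $(0,\infty)\times[0,\infty)$, with $(\alpha,\beta)\in\RR^2$ arbitrary. Le Cam's distance between the restrictions of $\cE_T$ and $\cB_T$ to $\Theta_0$ tends to $0$ as $T\to\infty$.
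\end{Thm}

Put $\bV_T:=(Y_T,A_T)$. We first show that $\bV_T$ is asymptotically ancillary along the lines of Corollary \ref{lf}.

\begin{Lem}\label{anc}
In Corollary \ref{lf}, suppose that $b_T\geq0$. For each $x\in\RR$, the total variation distance between the laws of $\bV_T$ under $\btheta_T^x$ and under $\btheta_T$ tends to $0$.
\end{Lem}

\noindent{\bf Proof.}
Let $c_T$ be the constant $c$ of \eqref{trans} for $\btheta_T$. The constant for $\btheta_T^x$ is asymptotic to $c_T$, and the Poisson mean $\zeta$ tends to $0$. So for every $x$ the law of $Y_T/c_T$ converges in total variation to the Gamma law with shape $2a$. By dominated convergence, it suffices to compare the conditional laws of $A_T$ given $Y_T=y$, where $y/c_T$ is a fixed positive number.

Write $S_\mu$ for $S$ in Proposition \ref{Laplace}. Put $R_\mu:=\tb\coth(\tb T/2)$ and $F(t):=\sum_{n\geq0}t^n/(n!\,\Gamma(2a+n))$. By Pitman and Yor \cite{PitYor}, see also Glasserman and Kim \cite[Section 2]{GlaKim},
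\begin{equation}\label{bridge}
 \EE_\btheta(\ee^{-\mu A_T/2}\,|\,Y_T=y)
 =\Bigl(\frac{S_0}{S_\mu}\Bigr)^{2a}\cdot\ee^{-(y_0+y)(R_\mu-R_0)}\cdot
  \frac{F(y_0y/S_\mu^2)}{F(y_0y/S_0^2)},
\end{equation}
and each of the three factors is the Laplace transform of a probability law. We apply this at $\btheta_T^x$, whose first and third coordinates we denote by $a'$ and $b'$. The last factor tends to $1$ uniformly in $\mu\geq0$, because $S_\mu\geq S_0$ and $y_0y/S_0^2=\OO(\zeta)$.

If $\gamma<\infty$, put $A_T^*:=A_T/T^2$ and $\mu=2t/T^2$ with $t\geq0$. Then $b'=b_T$, and $S_\mu/T$, $TR_\mu$ and $y/T$ converge. So \eqref{bridge} has a limit which is continuous in $t$ and free of $x$.

If $\gamma=\infty$, put $\varsigma:=(a_TT/b_T^3)^{1/2}$, $A_T^*:=(A_T-a_TT/b_T)/\varsigma$ and $\mu=2t/\varsigma$. Since $\mu/b_T^2\to0$, we have $R_\mu\sim R_0\sim b_T$, while $y=\OO(1/b_T)$. Thus the second factor tends to $1$. The logarithm of the first factor is
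\[
 -a'T\bigl(\sqrt{b'^2+\mu}-b'\bigr)+\oo(1)=-\frac{ta'T}{b'\varsigma}+\frac{t^2}{2}+\oo(1).
\]
Moreover,
\[
 \frac T\varsigma\Bigl(\frac{a'}{b'}-\frac{a_T}{b_T}\Bigr)=x\,\frac{b_T}{b'}\,(r_{T,1}r_{T,2}T-\omega)\to0.
\]
Hence the conditional mean of $\ee^{-tA_T^*}$ tends to $\ee^{t^2/2}$ for all $t>0$. Convergence of moment generating functions on an open interval, to that of a probability law, implies weak convergence \cite{MRS}.

In both cases, therefore, the conditional law of $A_T^*$ has a weak limit which does not depend on $x$. To strengthen the convergence, use Euler's product
\[
 S_0/S_\mu=\prod_{n\geq1}(1+\mu/l_n)^{-1},\qquad l_n:=b'^2+4\pi^2n^2/T^2.
\]
It shows that the conditional characteristic function of $A_T$ has modulus at most $(1+4t^2\sum_nl_n^{-2})^{-a'}$. The sum is at least a positive constant times $T^4$ if $\gamma<\infty$ (keep $n=1$), and times $\varsigma^2$ if $\gamma=\infty$ (keep $n\leq b_TT$). Since $\kappa>-\infty$, we have $a'\to a\geq\frac12$. So for large $T$ the characteristic functions of $A_T^*$ are dominated by a fixed square integrable function $(1+c_0t^2)^{-1/3}$, $c_0>0$. By Plancherel's theorem the conditional densities converge in $L^2$. They and their limit are probability densities, hence they converge in $L^1$ as well.
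\proofend

\begin{Lem}\label{cond}
Put $\delta_T:=\sup_{0<t<\infty}|\PP_\btheta(I_T\leq t\,|\,\bV_T)-\PP_\btheta(\eta_T\leq t\,|\,\bV_T)|$. Then $\sup_{\btheta\in\Theta_0}\EE_\btheta\delta_T\to0$.
\end{Lem}

\noindent{\bf Proof.}
The expectation does not depend on $(\alpha,\beta)$. By compactness it suffices to consider sequences $\btheta_T$ as in Section \ref{section_main} with $b_T\geq0$.

We first estimate $\Lambda_T$, using \eqref{trans} and the Laplace transform of $r_{T,2}^2A_T$ in Lemma \ref{asymp}. If $\gamma<\infty$, then $\log(Y_T/T)$ and $T^2/A_T$ are tight, so $\Lambda_T=L_T+\OO_\PP(1)$. If $\gamma=\infty$, then $\log(b_TY_T)$ is tight and $b_TA_T/T\stoch a$, so $\Lambda_T=b_TT/(2a)-\log b_T+\oo_\PP(L_T)$. By \eqref{r2}, in both cases
\begin{equation}\label{level}
 \Lambda_T/L_T\geq\min\bigl(1,\tfrac1{2a}\bigr)+\oo_\PP(1),\qquad\text{and}\qquad
 \Lambda_T/L_T\stoch1\ \text{ if }a=\tfrac12.
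\end{equation}
If $\kappa=-\infty$, then $\PP(I_T<\infty)\to0$ by Theorem \ref{Thm_main}, and $\PP(\eta_T<\infty\,|\,\bV_T)=\ee^{2\nu_T\Lambda}\stoch0$. This settles that case.

Let $\kappa>-\infty$, and use the notation of Corollary \ref{lf}. Let $\pi$ be the weak limit of $\PP_{\btheta_T}(\tau>T,\Xi_T\in\cdot)$. It is the standard normal law, or the law of $\eta$ restricted to $(0,\infty)$. For real $x>-\kappa$ we have $\int e_x\,\dd\pi=1$. The variables $D_T(x)1_{\{\tau>T\}}$ have means at most $1$, and their limit in distribution has mean $1$. They are therefore uniformly integrable, and $\PP_{\btheta_T^x}(\tau>T)\to1$.

Take any events $E_T\in\sigma(\bV_T)$. Every subsequence has a further one along which $\PP_{\btheta_T}(E_T)\to p$ and the measures $\PP_{\btheta_T}(E_T,\tau>T,\Xi_T\in\cdot)$ converge weakly to a measure $\pi'$. Uniform integrability and Lemma \ref{anc} give
\[
 \int e_x\,\dd\pi'=\lim\PP_{\btheta_T^x}(E_T)=p=p\int e_x\,\dd\pi,\qquad x>-\kappa.
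\]
By uniqueness of Laplace transforms, $\pi'=p\pi$. For fixed $t\leq\infty$, apply this to the events on which
\[
 \PP_{\btheta_T}(\tau>T,\ \Xi_T\leq t\,|\,\bV_T)-\pi((-\infty,t])
\]
is positive, respectively negative. It follows that this difference tends to $0$ in $L^1$. By monotonicity, and since $\pi$ has no atoms, so does the supremum of its modulus over $t$.

Given $\bV_T$ with $\Lambda_T\geq1$, and for large $T$, the variable $\Xi_T$ is a strictly monotone function of $I_T$, namely $(\Lambda-\nu_TI_T)/\sqrt{I_T}$ or $I_T/L_T^2$. It remains to check that the same function of $\eta_T$ has the conditional limit law $\pi$. Given $\bV_T$, the passage time $\eta_T$ has density $\Lambda(2\pi t^3)^{-1/2}\ee^{-(\Lambda-\nu t)^2/(2t)}$ on $(0,\infty)$. Hence $G:=\Lambda/\sqrt{\eta_T}$ has there the density
\begin{equation}\label{Gdens}
 2\Phi'(t-\nu\Lambda/t),\qquad t>0,
\end{equation}
where now $\nu=\nu_T$. If $\kappa\in\RR$, then \eqref{level} gives $\nu_T\Lambda\stoch\kappa$ and $\Lambda/L_T\stoch1$. The claim follows, because $\eta^{-1/2}$ has the density \eqref{Gdens} with $\kappa$ in place of $\nu\Lambda$. If $\kappa=\infty$, then $\nu_T\Lambda\stoch\infty$. The density of $G-\nu_T\Lambda/G$ at a point $t'=t-\nu_T\Lambda/t$ is $2\Phi'(t')/(1+\nu_T\Lambda/t^2)$. For fixed $t'$ it tends to $\Phi'(t')$, and Scheff\'e's lemma completes the proof.
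\proofend

\medskip
\noindent{\bf Proof of Theorem \ref{Thm_global}.}
\emph{Step 1: sufficient statistics.} In $\cE_T$, record $(\bV_T,I_T,X_T,\widehat\alpha_T)$, together with $\ha_T=a$ if $I_T=\infty$. This record is sufficient. On $\{\tau>T\}$ this follows from \eqref{LR} and the factorization theorem. On $\{\tau\leq T\}$ the record contains $\bu$, and for fixed $\bu$ the likelihood ratios are functions of $(\bZ_T,A_T)$. The conditional laws of the path can be chosen measurable in $\bu$, because $\PP_{\btheta,T}$ is measurable in $\btheta$ and the path space is Polish.

Given the path of $Y$, the variables $X_T$ and $\widehat\alpha_T$ are independent, with laws $\cN(x_0+\alpha T-\beta A_T,A_T)$ and $\cN(\alpha,1/I_T)$. This follows from \eqref{MLE} and the independence of $B$ and $Y$, and it is trivial if $I_T=\infty$.

By Girsanov's theorem, the analogous record is sufficient in $\cB_T$, with $\eta_T$ and $\xi^{(2)}_{\eta_T}/\eta_T$ in place of $I_T$ and $\widehat\alpha_T$. If $\eta_T=\infty$, then $\bu$ is read off from $\lim_{t\to\infty}\bxi_t/t$.

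Number the two reduced experiments by $i=1,2$, and put $G:=\Lambda/\sqrt{I_T}$ and $G:=\Lambda/\sqrt{\eta_T}$, respectively. Both generate their data in the same order:
\begin{itemize}
\item $(\bV_T,X_T)$ is drawn from the Heston model;
\item $G\geq0$ is drawn from a kernel $q^i_\btheta(\cdot\,|\,\bV_T)$;
\item a variable with law $\cN(\alpha,G^2/\Lambda^2)$ is drawn, and $a$ is disclosed if $G=0$.
\end{itemize}
Only the kernels $q^i_\btheta$ differ.

Fix versions $q^i_*$ of these kernels for $\btheta=(\frac12,0,0,0)$, and put $m^i(\dd t\,|\,\bV_T):=\ee^{t^2/2}q^i_*(\dd t\,|\,\bV_T)$. On $\{G>0\}$, the likelihood ratio of $(\bV_T,G)$ against this parameter is a function of $\bV_T$ times $\exp\{-\nu^2\Lambda^2/(2G^2)\}$. This holds by \eqref{LRY} for $i=1$, and by \eqref{Gdens} for the kernel with $i=2$. Consequently, on $(0,\infty)$ the measure $q^i_\btheta(\cdot\,|\,\bV_T)$ is a multiple of
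\begin{equation}\label{tilt}
 \ee^{-\varphi(t)}m^i(\dd t\,|\,\bV_T),\qquad
 \varphi(t):=\tfrac12\bigl(t^2+g^4/t^2\bigr),\quad g:=\sqrt{|\nu|\Lambda}.
\end{equation}

\emph{Step 2: the randomization.} Fix $R\geq2$ and $0<\epsilon\leq1/R$. Divide $(0,\infty)$ into the cells $(k\epsilon,(k+1)\epsilon]$, $k\geq0$. To pass from experiment $i$ to the other experiment $i'$, replace $G$ by a draw from $m^{i'}(\cdot\,|\,\bV_T)$ conditioned on the cell containing $G$. Keep $G$ if it is $0$ or if that cell has mass zero. Keep all other coordinates. This kernel does not depend on $\btheta$.

We bound its error conditionally on $\bV_T$. Call a cell good if it is contained in $\{t\geq1/R,\ |t-g|\leq R\}$. There are at most $2R/\epsilon$ good cells. On them $g/t\leq1+R^2$, so
\[
 \varphi'(t)=(t-g)(1+g/t)(1+g^2/t^2)
\]
is bounded by a constant depending only on $R$. Thus $\varphi$ and $\log t$ vary over a good cell by at most such a constant times $\epsilon$. The first fact controls the law of the new $G$, by \eqref{tilt}. The second controls the variance of the normal coordinate. Hence, given a good cell charged by both experiments, the output law is within $c_R\epsilon$ of the target law in total variation, where $c_R$ depends only on $R$.

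The probabilities of a cell in the two experiments differ by at most $2\delta_T$, and those of $\{G=0\}$ by at most $\delta_T$. Summed over the good cells and $\{G=0\}$, the differences are at most $(4R/\epsilon+1)\delta_T$.

Every point of the remaining cells satisfies $t<2/R$ or $|t-g|>R-1$. Since $|t-\nu\Lambda/t|\geq|t-g|$, the density \eqref{Gdens} is at most $2\Phi'(t-g)\leq1$. So in the second experiment these cells have total probability at most $\rho_R:=2/R+4\Phi(1-R)$. In the first they have probability at most $\rho_R+(4R/\epsilon+1)\delta_T$.

Adding these contributions and integrating over $\bV_T$, we find that both deficiencies are at most
\[
 c_R\epsilon+2\rho_R+2(4R/\epsilon+1)\sup_{\btheta\in\Theta_0}\EE_\btheta\delta_T.
\]
Let $T\to\infty$ and use Lemma \ref{cond}. Then let $\epsilon\to0$, and finally $R\to\infty$.
\proofend

\begin{thebibliography}{99}

\bibitem{AKR}
\textsc{Alfonsi, A.}, \textsc{Kebaier, A.} and \textsc{Rey, C.} (2016).
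Maximum likelihood estimation for Wishart processes.
\textit{Stochastic Processes and their Applications} \textbf{126(11)} 3243--3282.

\bibitem{ALYZ}
\textsc{Anne, G.}, \textsc{Lu, Y.}, \textsc{Yu, X.} and \textsc{Zhou, X.} (2026).
Near-unit-root theory for affine processes.
\texttt{arXiv:2605.27859}.

\bibitem{BarPap}
\textsc{Barczy, M.} and \textsc{Pap, G.} (2016).
Asymptotic properties of maximum likelihood estimators for Heston models based on continuous time observations.
\textit{Statistics} \textbf{50(2)} 389--417. \texttt{arXiv:1310.4783}.

\bibitem{Basu}
\textsc{Basu, D.} (1955).
On statistics independent of a complete sufficient statistic.
\textit{Sankhy\=a} \textbf{15} 377--380.

\bibitem{BenKeb1}
\textsc{Ben Alaya, M.} and \textsc{Kebaier, A.} (2012).
Parameter estimation for the square-root diffusions: ergodic and nonergodic cases.
\textit{Stochastic Models} \textbf{28(4)} 609--634.

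\bibitem{BenKeb2}
\textsc{Ben Alaya, M.} and \textsc{Kebaier, A.} (2013).
Asymptotic behavior of the maximum likelihood estimator for ergodic and nonergodic square-root diffusions.
\textit{Stochastic Analysis and Applications} \textbf{31(4)} 552--573.

\bibitem{BKT}
\textsc{Ben Alaya, M.}, \textsc{Kebaier, A.} and \textsc{Tran, N. K.} (2020).
Local asymptotic properties for Cox--Ingersoll--Ross process with discrete observations.
\textit{Scandinavian Journal of Statistics} \textbf{47(4)} 1401--1464.

\bibitem{BenPap}
\textsc{Benke, J. M.} and \textsc{Pap, G.} (2015).
Local asymptotic quadraticity of statistical experiments connected with a Heston model.
\texttt{arXiv:1501.03664}.

\bibitem{CIR}
\textsc{Cox, J. C.}, \textsc{Ingersoll, J. E.} and \textsc{Ross, S. A.} (1985).
A theory of the term structure of interest rates.
\textit{Econometrica} \textbf{53(2)} 385--407.

\bibitem{GlaKim}
\textsc{Glasserman, P.} and \textsc{Kim, K.-K.} (2011).
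Gamma expansion of the Heston stochastic volatility model.
\textit{Finance and Stochastics} \textbf{15(2)} 267--296.

\bibitem{Hes}
\textsc{Heston, S.} (1993).
A closed-form solution for options with stochastic volatility with applications to bond and currency options.
\textit{The Review of Financial Studies} \textbf{6} 327--343.

\bibitem{Kar}
\textsc{Karandikar, R. L.} (1995).
On pathwise stochastic integration.
\textit{Stochastic Processes and their Applications} \textbf{57(1)} 11--18.

\bibitem{LeCamYang}
\textsc{Le Cam, L.} and \textsc{Yang, G. L.} (2000).
\textit{Asymptotics in Statistics: Some Basic Concepts}, 2nd ed. Springer, New York.

\bibitem{MRS}
\textsc{Mukherjea, A.}, \textsc{Rao, M.} and \textsc{Suen, S.} (2006).
A note on moment generating functions.
\textit{Statistics \& Probability Letters} \textbf{76(11)} 1185--1189.

\bibitem{Ning}
\textsc{Ning, B.} (2026).
Local asymptotic normality for Cox--Ingersoll--Ross drift parameters under high-frequency sampling and the strict Feller condition.
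\texttt{arXiv:2611.19479}.

\bibitem{Ove}
\textsc{Overbeck, L.} (1998).
Estimation for continuous branching processes.
\textit{Scandinavian Journal of Statistics} \textbf{25(1)} 111--126.

\bibitem{PitYor}
\textsc{Pitman, J.} and \textsc{Yor, M.} (1982).
A decomposition of Bessel bridges.
\textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} \textbf{59} 425--457.

\bibitem{Str}
\textsc{Strasser, H.} (1985).
\textit{Mathematical Theory of Statistics}. Walter de Gruyter, Berlin.

\end{thebibliography}
\end{document}
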